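# A Short Proof of Existence and Convergence for the Normalized SIRV Covariance Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance matrix of a Spherically Invariant Random Vector (SIRV) can be estimated by iterating the likelihood equation and normalizing the trace at each step. Chitour and Pascal proved that this scheme has a unique fixed point, which attracts every positive definite initial condition. They assume that there are more data than dimensions, that the data are in general position, and that the texture density $p$ makes $\tau p'(\tau)/p(\tau)$ strictly decreasing. We give a short, self-contained proof under the same assumptions, for real and complex data at once. Existence comes from one observation: the sample with the largest weight has the smallest leverage, and this prevents the estimate from losing rank.**

***Index Terms*—SIRV model, fixed point estimate, iterative algorithm convergence, Hilbert's projective metric, leverage.**

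## I. Introduction

Adaptive radar detectors need an estimate of the clutter covariance matrix. When the clutter is a SIRV, the likelihood equation has the implicit form $M=f(M)$. Gini and Greco [2] iterate a map $g$, obtained by rescaling $f$ to a prescribed trace. Chitour and Pascal [1] proved that $g$ has a unique fixed point and that the iteration always converges to it, under Hypotheses $(H1)$ and $(P1)$ recalled below.

The difficult point is existence, because matrices of fixed trace can approach a singular matrix. In [1], the equation $f(M)=M$ is first solved using the boundary analysis of a likelihood function carried out in [3]. The solution is then continued along the family $f(M)=\mu M$ by the implicit function theorem. Both ends of this curve are studied to show that it meets the prescribed trace. Convergence is taken from Nussbaum [4], and the complex case is reduced to the real one as in [3].

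The unnormalized equation has several other treatments [5]–[9]. Used for $g$, they still leave the multiplier $\mu$ to be found. The work closest to ours is that of Chen, Wiesel and Hero [10]. They apply Perron–Frobenius theory to a trace-normalized iteration with Tyler's weight [11] and a fixed positive diagonal loading, which keeps the iterates away from singular matrices. Vanishing loading is studied for Tyler's weight in [12].

The purpose of this paper is to prove the theorem of [1] directly on $g$. We also load the diagonal, and then remove the loading by one inequality that is uniform in the loading. The proof uses no likelihood function, no continuation in $\mu$ and no quoted fixed point theorem.

Section II sets up the problem and Section III states the results. Section IV outlines the argument and credits its ingredients. Section V contains the whole proof of the main theorem. The companion theorem of [1] on $f$ is no longer needed as a preliminary step, and we recover it in Appendix A.

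## II. Problem formulation

*1) Notations:* The field $\mathbb K$ is $\mathbb C$ or $\mathbb R$, and $^H$ is the conjugate transpose. We write $\mathcal G$ for the set of $m\times m$ Hermitian positive definite matrices over $\mathbb K$, and $\mathcal S$ for those of trace $m$. The relations $A\le B$ and $A<B$ mean that $B-A$ is positive semidefinite and positive definite, respectively.

*2) Model and hypotheses:* A SIRV is a product $\sqrt\tau\,x$, where $x$ is a centered Gaussian vector and the texture $\tau>0$ is independent of $x$ and has density $p$. The data are vectors $c_1,\dots,c_K\in\mathbb K^m$. The standing assumptions of [1, Section II] are as follows.

- $(H1)$ One has $K>m$, and any $m$ of the vectors $c_k$ are linearly independent.
- $(P1)$ The density $p$ is positive and $C^1$ on $(0,\infty)$, and $P(\tau):=\tau p'(\tau)/p(\tau)$ is strictly decreasing.

For $q>0$, set
$$
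h_n(q)=\int_0^\infty \tau^{-n}e^{-q/\tau}p(\tau)\,d\tau,\qquad u(q)=\frac{h_{m+1}(q)}{h_m(q)},\qquad \psi(q)=q\,u(q).
$$
The factor $\tau^{-n}e^{-q/\tau}$ is bounded in $\tau$, locally uniformly in $q$. Hence these functions are positive and smooth, and $h_n'=-h_{n+1}$. In [1], $u$ and $\psi$ are called $c_m$ and $g_m$.

For $M\in\mathcal G$, put $q_k(M)=c_k^HM^{-1}c_k$ and
$$
f(M)=\frac1K\sum_{k=1}^K u\big(q_k(M)\big)\,c_kc_k^H,\qquad g(M)=\frac{m\,f(M)}{\operatorname{Tr}f(M)} .
$$
By $(H1)$, the $c_k$ are nonzero and span $\mathbb K^m$. Thus $f:\mathcal G\to\mathcal G$ and $g:\mathcal G\to\mathcal S$ are well defined and continuous.

## III. Statement of the main results

### A. The normalized scheme

The main theorem combines Theorems III.1 (complex case) and III.2 (real case) of [1].

**Theorem III.1.** *Assume $(H1)$ and $(P1)$. Then*

*(i) $g$ has exactly one fixed point $\bar M\in\mathcal G$, and $\operatorname{Tr}\bar M=m$;*

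*(ii) for every $M_0\in\mathcal G$, the sequence $M_{n+1}=g(M_n)$ converges to $\bar M$.*

### B. The unnormalized scheme

The likelihood function of [1] and its gradient are
$$
F(M)=(\det M)^{-K}\prod_{k=1}^K h_m\big(q_k(M)\big),\qquad \nabla F(M)=KF(M)\,M^{-1}\big(f(M)-M\big)M^{-1}.
$$
The critical points of $F$ are therefore the fixed points of $f$. For $\mathbb K=\mathbb R$, the next statement is Theorem III.3 of [1].

**Theorem III.2.** *Assume $(H1)$ and $(P1)$. Then*

*(a) $f$ has exactly one fixed point $M_f\in\mathcal G$;*

*(b) $M_f$ is the unique maximizer of $F$, and the Hessian of $F$ at $M_f$ is negative definite;*

*(c) every sequence $M_{n+1}=f(M_n)$ in $\mathcal G$ converges to $M_f$;*

*(d) every solution of $\dot M=\nabla F(M)$ starting in $\mathcal G$ converges to $M_f$ as $t\to\infty$.*

## IV. Proof outline

For $M,N\in\mathcal G$, let $a$ and $b$ be the smallest and largest eigenvalues of $N^{-1/2}MN^{-1/2}$. They are the best constants in
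$$
aN\le M\le bN .
$$
Set $\kappa(M,N)=b/a$, whose logarithm is Hilbert's projective metric. The function $\kappa$ is continuous and is unchanged when either argument is multiplied by a positive number. A nonzero positive semidefinite matrix has positive trace, so
$$
\operatorname{Tr}M=\operatorname{Tr}N\ \text{ and }\ M\ne N\quad\Longrightarrow\quad a<1<b. \tag{1}
$$

Theorem III.1 follows from three propositions.

**Proposition IV.1.** *Under $(P1)$, $u$ is nonincreasing and $\psi$ is strictly increasing.*

**Proposition IV.2.** *Assume $(H1)$ and $(P1)$. Let $M\neq N$ in $\mathcal G$ have the same trace. Then*

*(i) $\kappa(M+\varepsilon I,N+\varepsilon I)<\kappa(M,N)$ for every $\varepsilon>0$;*

*(ii) $\kappa(g(M),g(N))<\kappa(M,N)$.*

**Proposition IV.3.** *Under $(H1)$ and $(P1)$, $g$ has a fixed point in $\mathcal G$.*

For the last one, we solve $M=g(M)+\varepsilon I$ and write $g(M)=\sum_k w_kc_kc_k^H$. The *leverages* $w_kq_k(M)$ have sum at most $m$. By Proposition IV.1, the largest weight goes with the smallest leverage, which is at most $m/K<1$. If rank were lost as $\varepsilon\to0$, the samples with surviving weights would be independent. The heaviest one would then carry some direction alone, which this bound forbids.

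**Remark IV.1.** Most ingredients are known.

- The two monotonicity properties are conditions of Maronna's type [5]. They are established in [1] by double integrals. We use the classical monotone likelihood ratio argument.
- Proposition IV.2 is the standard contraction argument of nonlinear Perron–Frobenius theory. Perturbing a map towards the interior of the cone is also standard there [4], [13]; see [8], [10] for uses in covariance estimation.
- Finding a fixed point by minimizing the displacement is the usual proof of Edelstein's theorem [14].
- Examining the extreme values of the $q_k$ is a device used in [15] for large random samples. The description of Tyler's equation by leverages can be found in [16].

What we have not found in earlier work is the rank argument in Steps 2 and 3 of Section V-C. It replaces both the boundary analysis of [3] and the continuation of [1].

## V. Proof of Theorem III.1

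### A. Proof of Proposition IV.1

The Cauchy–Schwarz inequality gives $h_{m+1}^2\le h_mh_{m+2}$. Hence $u'=(h_{m+1}^2-h_mh_{m+2})/h_m^2\le0$.

The substitution $\tau=q/s$ shows that $\psi(q)$ is a mean value:
$$
\psi(q)=\frac{\int_0^\infty s\,\rho_q(s)\,ds}{\int_0^\infty \rho_q(s)\,ds},\qquad \rho_q(s)=s^{m-2}e^{-s}p(q/s).
$$
Let $\tilde q>q$. The ratio $r=\rho_{\tilde q}/\rho_q$ is strictly increasing, since $s\,r'(s)/r(s)=P(q/s)-P(\tilde q/s)>0$. Put $s_0=\psi(q)$, so that $\int(s-s_0)\rho_q\,ds=0$. Then
$$
\big(\psi(\tilde q)-\psi(q)\big)\int_0^\infty\rho_{\tilde q}\,ds=\int_0^\infty (s-s_0)\big(r(s)-r(s_0)\big)\rho_q(s)\,ds>0. \tag{2}
$$
∎

### B. Proof of Proposition IV.2

Let $a<1<b$ be as in (1). Then $a(N+\varepsilon I)<M+\varepsilon I<b(N+\varepsilon I)$, which gives (i).

Fix $k$ and write $q=q_k(N)$. Inversion reverses the order, so $q/b\le q_k(M)\le q/a$. By Proposition IV.1,
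$$
a\,u(q)<u(q/a)\le u\big(q_k(M)\big)\le u(q/b)<b\,u(q),
$$
where the outer inequalities restate $\psi(q/b)<\psi(q)<\psi(q/a)$. Multiply by $c_kc_k^H/K$ and sum over $k$. Since the $c_k$ span $\mathbb K^m$, we get $af(N)<f(M)<bf(N)$. Hence $\kappa(g(M),g(N))=\kappa(f(M),f(N))<b/a$. ∎

### C. Proof of Proposition IV.3

*Step 1: Loading.* For $\varepsilon>0$, the map $T(M)=g(M)+\varepsilon I$ sends the nonempty compact set
$$
\mathcal X=\{M\in\mathcal G:\ M\ge\varepsilon I,\ \operatorname{Tr}M=m(1+\varepsilon)\}
$$
into itself. By Proposition IV.2,
$$
\kappa(T(M),T(N))<\kappa(M,N)\qquad\text{for } M\ne N \text{ in } \mathcal X. \tag{3}
$$
Let $M_\varepsilon$ minimize $\kappa(M,T(M))$ over $\mathcal X$. Then $T(M_\varepsilon)=M_\varepsilon$, since otherwise $T(M_\varepsilon)$ would give a smaller value. Writing $q_k=q_k(M_\varepsilon)$, we have, for some $\gamma>0$,
$$
M_\varepsilon=\sum_{k=1}^K w_kc_kc_k^H+\varepsilon I,\qquad w_k=\gamma\,u(q_k),\qquad \sum_{k=1}^K w_k\|c_k\|^2=m. \tag{4}
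$$

*Step 2: The largest weight has the smallest leverage.* Multiplying the first equation of (4) by $M_\varepsilon^{-1}$ and taking the trace gives $\sum_k w_kq_k\le m$. Choose $j$ with $q_j$ minimal. By Proposition IV.1, $w_j$ is the largest of the weights, and $w_jq_j$ is the smallest of the numbers $w_kq_k=\gamma\psi(q_k)$. Thus $w_jq_j\le m/K$. The Cauchy–Schwarz inequality $|v^Hc_j|^2\le q_j\,v^HM_\varepsilon v$ now yields
$$
w_j\,|v^Hc_j|^2\le\frac mK\,v^HM_\varepsilon v\qquad\text{for all } v\in\mathbb K^m. \tag{5}
$$

*Step 3: Unloading.* By (4), the weights are bounded. Let $\varepsilon\to0$ along a sequence on which $j$ is constant and each $w_k$ has a limit $\bar w_k$. Then
$$
M_\varepsilon\to\bar M:=\sum_{k\in J}\bar w_kc_kc_k^H,\qquad J=\{k:\bar w_k>0\}.
$$
Since $\operatorname{Tr}\bar M=m$ and $\bar w_j$ is the largest limit weight, $j\in J$.

Suppose that $J$ has at most $m$ elements. By $(H1)$, there is a vector $v$ with $v^Hc_j=1$ and $v^Hc_k=0$ for all other $k\in J$. For this $v$, the limit of (5) reads $\bar w_j\le(m/K)\,\bar w_j$, which contradicts $K>m$.

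So $J$ has more than $m$ elements, and $\bar M\in\mathcal G$ by $(H1)$. Passing to the limit in $M_\varepsilon=g(M_\varepsilon)+\varepsilon I$ gives $\bar M=g(\bar M)$. ∎

### D. Uniqueness and convergence

Let $\bar M$ be this fixed point and set $V(M)=\kappa(M,\bar M)$. By Proposition IV.2(ii),
$$
V(g(M))<V(M)\qquad\text{for all } M\in\mathcal S\setminus\{\bar M\}. \tag{6}
$$
All fixed points lie in $\mathcal S$, so (i) follows.

For $n\ge1$ we have $M_n\in\mathcal S$, so $V(M_n)$ is nonincreasing and has a limit $\ell$. The constants $a,b$ of the pair $(M_n,\bar M)$ satisfy $b\ge1$, whence
$$
M_n\ge a\bar M\ge \bar M/V(M_n)\ge\bar M/V(M_1).
$$
The sequence therefore stays in a compact subset of $\mathcal S$. By continuity, every cluster point $Q$ satisfies $V(Q)=\ell=V(g(Q))$, and (6) forces $Q=\bar M$. This proves (ii). ∎

## VI. Conclusion

Under $(H1)$ and $(P1)$, the theorem of Chitour and Pascal follows from the opposite monotonicity of $u(q)$ and $q\,u(q)$, used twice. Comparing two matrices at one sample gives contraction. Comparing the samples at one matrix prevents loss of rank.

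Nothing else about the texture is used. Under $(H1)$, the conclusions of Theorem III.1 therefore hold for every continuous, positive, nonincreasing weight $u$ such that $q\,u(q)$ is strictly increasing.

## Appendix A. Proof of Theorem III.2

Section V does not depend on this appendix. We combine the rank argument with two known tools: monotone iteration [5] and convexity along geodesics [7], [17].

### A. Two more properties of $\psi$

First, $\psi'>0$. Divide (2) by $\tilde q-q$ and let $\tilde q\downarrow q$. The integrand on the right is nonnegative, and $(r(s)-1)/(\tilde q-q)\to P(q/s)/q$. Since $\int\rho_q\,ds=q^{m-1}h_m(q)$, Fatou's lemma gives
$$
q^{m}h_m(q)\,\psi'(q)\ge\int_0^\infty(s-s_0)\big(P(q/s)-P(q/s_0)\big)\rho_q(s)\,ds>0 .
$$

Second, $\psi(q_0)=m$ for some $q_0>0$. By dominated convergence, the positive function
$$
q^mh_m(q)=\int_0^\infty(q/\tau)^me^{-q/\tau}p(\tau)\,d\tau
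$$
tends to $0$ as $q\to0$ and as $q\to\infty$. Its logarithmic derivative $(m-\psi(q))/q$ vanishes at a point $q_0$ where it is maximal.

### B. Trapping the orbits

The proof of Proposition IV.3 also applies to Tyler's weight $m/q$ in place of $u(q)$. Steps 2 and 3 need only weak monotonicity. Proposition IV.2(ii) becomes a weak inequality, but (3) stays strict: use Proposition IV.2(i) if $g(M)\ne g(N)$, and (1) otherwise. We obtain $Q\in\mathcal G$ and $\mu>0$ with
$$
\frac mK\sum_{k=1}^K\frac{c_kc_k^H}{q_k(Q)}=\mu Q .
$$
Multiplying by $Q^{-1}$ and taking the trace shows that $\mu=1$.

Return to the original weight. For $\lambda>0$,
$$
f(\lambda Q)-\lambda Q=\frac\lambda K\sum_{k=1}^K\Big(\psi\big(q_k(Q)/\lambda\big)-\psi(q_0)\Big)\frac{c_kc_k^H}{q_k(Q)} .
$$
This matrix is $\ge0$ for small $\lambda$ and $\le0$ for large $\lambda$. Given $M_0\in\mathcal G$, we can thus choose positive multiples $A,B$ of $Q$ with $A\le M_0\le B$, $f(A)\ge A$ and $f(B)\le B$. As $u$ is nonincreasing, $f$ preserves the order, and its iterates satisfy
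$$
A\le f^n(A)\le f^n(M_0)\le f^n(B)\le B. \tag{7}
$$
The sequences $f^n(A)$ and $f^n(B)$ are monotone and bounded, so they converge to fixed points of $f$ in $\mathcal G$.

### C. Proof of Items (a), (b) and (c)

Let $N$ be a fixed point of $f$ and let $R\ne0$ be Hermitian. Set
$$
\Gamma(t)=N^{1/2}e^{tR}N^{1/2},\qquad \varphi_R(t)=\log F(\Gamma(t)),\qquad z_k(t)=e^{-tR/2}N^{-1/2}c_k .
$$
Then $q_k:=q_k(\Gamma(t))=\|z_k\|^2$, with derivatives $q_k'=-z_k^HRz_k$ and $q_k''=\|Rz_k\|^2$. Put $x_k=\log q_k$. The Cauchy–Schwarz inequality gives $x_k''\ge0$. Moreover, $x_k''+(x_k')^2=q_k''/q_k$ is positive for at least one $k$, because the $z_k$ span $\mathbb K^m$. Since $\log\det\Gamma(t)$ is affine in $t$,
$$
\varphi_R''(t)=-\sum_{k=1}^K\Big(q_k\psi'(q_k)\,(x_k')^2+\psi(q_k)\,x_k''\Big)<0 .
$$

As $N$ is a critical point of $F$, we have $\varphi_R'(0)=0$. Hence $\varphi_R(1)<\varphi_R(0)$ and $\varphi_R'(1)<0$. Every matrix of $\mathcal G\setminus\{N\}$ equals $\Gamma(1)$ for some $R\neq0$. So $M_f:=N$ is the only critical point and the only maximizer of $F$. The Hessian of $F$ at $N$ in the direction $N^{1/2}RN^{1/2}$ equals $F(N)\varphi_R''(0)<0$. This proves (a) and (b).

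Both monotone sequences in (7) must now converge to $M_f$, which proves (c).

### D. Proof of Item (d)

By compactness, there is $\delta>0$ such that $\varphi_R(1)\le\varphi_R(0)-\delta$ whenever $\|R\|=1$. For such $R$, concavity gives $\varphi_R(t)\le\varphi_R(0)-\delta t$ for all $t\ge1$. Hence $\{M\in\mathcal G:F(M)\ge F(M_0)\}$ is compact for every $M_0\in\mathcal G$.

The function $F$ is nondecreasing along the gradient trajectory starting at $M_0$. This trajectory therefore stays in that compact set and exists for all $t\geq0$. Every limit point of a trajectory of a smooth gradient system is a critical point [18], and $M_f$ is the only one. ∎
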